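\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}

\title{\bf A Stackelberg Game of Backward Stochastic Differential Equations with Noisy Observation:\\ When a Vanishing Signal Changes the Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} This paper studies a linear-quadratic Stackelberg game of backward stochastic differential equations (BSDEs) in which the follower observes the backward state in white noise, with gain $h$. The coefficients are deterministic, the terminal value is Gaussian, and the generator does not contain the martingale integrands. The leader is fully informed and announces an open-loop control. For $h=0$ this is a partial information game of the kind introduced by Zheng and Shi. Under nondegeneracy conditions on the coefficients and the terminal value, we prove that the leader's value tends to the partial information value as $h\downarrow0$ if and only if one deterministic function vanishes. Otherwise the leader saves a fixed amount for every small $h>0$, whereas Gaussian announcements save nothing in the limit. For a class of games with constant coefficients, the criterion reduces to the vanishing of two weights in the leader's cost. We also give a two-dimensional example in which the follower alone does better with a nonlinear strategy than with any affine one, by an arbitrarily large factor.

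\section{Introduction}

In a Stackelberg game \cite{S34}, a leader commits to a control and a follower then chooses a best response. The leader, who foresees this response, selects the commitment that serves her best. Stochastic linear-quadratic (LQ) games of this type were studied by Bagchi and Ba\c{s}ar \cite{BB81} and Yong \cite{Yong02}. Shi et al. \cite{SWX16} treated a follower who knows less than the leader.

When the players must reach a prescribed terminal value, the state is described by a BSDE, in the sense of Pardoux and Peng \cite{PP90}. Lim and Zhou \cite{LZ01} solved the backward LQ control problem. Huang et al. \cite{HWX09} obtained a maximum principle under partial information, and Li et al. \cite{LYY25} allowed indefinite weights. Feng et al. \cite{FHH} studied a backward Stackelberg game with constraints. Zheng and Shi \cite{ZS19} introduced the backward Stackelberg game with partial information. In their LQ model the leader sees two Brownian motions $W,\tW$, and the follower sees only $W$. They proposed noisy observation as a topic for further research.

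Noisy observation has since been studied for forward states, by Zheng and Shi \cite{ZS20a,ZS20b} and Li et al. \cite{LMFZ}, among others. For a linear forward state, the observer can subtract the effect of his own past control from what he sees. This is the basis of the decomposition used in \cite{ZS20b} and in Wang et al. \cite{WWX15}. A backward state contains conditional expectations of \emph{future} controls, taken with respect to information that the follower does not have. These cannot be subtracted, so his strategy changes his filtration. The same circularity occurs in policy models with forward-looking variables; see Svensson and Woodford \cite{SW04}.

In this paper the follower observes $dY=hHy\,dt+dW$, where $y$ is the backward state. One would expect the game to have a linear solution which tends to the solution of the game in \cite{ZS19} as $h\downarrow0$. We show that this expectation is often wrong. Throughout, the coefficients are deterministic, the terminal value is Gaussian, the generator is free of the martingale integrands, and the leader is fully informed and plays open loop. The contributions are the following.

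(1) A deterministic function $q$ is computed from the equilibrium at $h=0$. If $q\equiv0$, the leader's value is continuous at $h=0$ (Theorem \ref{continuity}). This covers players with a common cost.

(2) If $q\not\equiv0$ and the nondegeneracy assumption {\bf(A3)} holds, the leader's value lies a fixed distance below the partial information value for all small $h>0$ (Theorems \ref{jump} and \ref{dichotomy}). The follower may use any nonlinear response, and ties may be broken against the leader. The value of Gaussian announcements is continuous (Theorem \ref{gaussian}), so none of them is even nearly optimal. This is the main result.

(3) For nondegenerate games with constant coefficients, in which the leader does not pay for the follower's control, the value jumps exactly when her running cost penalizes the state or its $W$-integrand (Theorem \ref{constant}).

(4) In a two-dimensional example without a leader, nonlinear strategies of the follower beat affine ones by an arbitrarily large factor, and the order of the optimal cost is found (Theorem \ref{flash}).

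The idea behind (2) is simple. The leader computes the observation that the follower \emph{would} receive under a strategy of her choice. She adds to her announcement a small, rapidly oscillating function of that observation. An obedient follower can evaluate this term and partly offset it. A profitable deviation perturbs his observation by an amount which he cannot infer, and he loses track of the term. The open-loop announcement therefore works as a threat.

Threats are classical for leaders with closed-loop information; see Ba\c{s}ar and Selbuz \cite{BS79}, and Hern\'andez et al. \cite{HHHP} for a recent stochastic theory of closed-loop equilibria. Our leader does not react to the follower at all. It is also known that equilibria can be sensitive to small changes of information (Rubinstein \cite{R89}, Bagwell \cite{B95}, Kajii and Morris \cite{KM98}), while zero-sum values have continuity properties (Einy et al. \cite{EHMS}). Witsenhausen \cite{W68} found the first LQ Gaussian problem with a nonlinear optimum, and Mitter and Sahai \cite{MS99} showed that the gap there is unbounded. Sattar et al. \cite{SCJFD} obtained nonlinear optima for one controller with bilinear observations. We know of no earlier result like (2)--(4) for backward systems.

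The paper proceeds as follows. Section 2 formulates the game and collects the tools. Section 3 treats general coefficients, first for the follower and then for the leader. Section 4 treats constant coefficients in the same order. Section 5 gives a pension fund example, and Section 6 concludes.

\section{Problem Formulation}

Fix $T>0$. Let $W$ and $\tW$ be standard Brownian motions of dimensions $m$ and $\widetilde m$, and let $\eta$ be a standard Gaussian vector, all independent. Either of $\eta,\tW$ may be absent. Let $\F_t$ be the augmented filtration generated by $\eta$ and the two Brownian motions, and let $\F^W_t$ be that of $W$. We write $L^2_\F$ for the space of square-integrable, progressively measurable processes, and $\langle\cdot,\cdot\rangle$ for its scalar product. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable, a process or a deterministic function. For a vector or matrix $x$ we put $|x|_Q^2=\operatorname{tr}(x^\top Qx)$. The constant $C$ may change from line to line.

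A random variable is called \emph{Gaussian} if its components lie in the closed linear span of $1$, $\eta$, $W$ and $\tW$. The orthogonal projection $\Pi$ onto this span commutes with conditioning on $\F_t$ and on $\F^W_t$. A random variable is called \emph{hidden} if it is measurable with respect to $(\eta,\tW)$. The same words apply to processes. Each Gaussian $f\in L^2_\F$ has a unique orthogonal decomposition
\begin{equation}\label{decomp}
f(t)=\E f(t)+\int_0^tf^r(t)dW(r)+\check f(t),
\end{equation}
where the kernel $f^r(t)$ is deterministic and $\check f$ is centered and hidden.

For a control pair $v=(v_1,v_2)\in L^2_\F$, the $\R^n$-valued state $y=y^v$ solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
-dy(t)&=[Ay+B_1v_1+B_2v_2]dt-z\,dW(t)-\tilde z\,d\tW(t),\quad t\in[0,T],\\
y(T)&=\xi.
\end{aligned}
\right.
\end{equation}
The leader chooses $v_2$. The follower chooses $v_1$ and observes
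\begin{equation}\label{obs}
dY^v(t)=hH(t)y^v(t)dt+dW(t),\qquad Y^v(0)=0,
\end{equation}
where $0\le h\le1$. Let $\G^v_t$ be the augmented filtration of $Y^v$. The cost functionals of the follower ($i=1$) and the leader ($i=2$) are
\begin{equation}\label{cost}
J_i(v)=\E\bigg\{\int_0^T\Big[|y|_{Q_i}^2+|z|_{S_i}^2+|\tilde z|_{\tilde S_i}^2+|v_1|_{R_{i1}}^2+|v_2|_{R_{i2}}^2\Big]dt+|y(0)|_{G_i}^2\bigg\}.
\end{equation}
The following assumptions are always in force.

{\bf(A1)} {\it $A,B_1,B_2,H$ are deterministic, measurable and bounded, and $\xi$ is Gaussian.}

{\bf(A2)} {\it The weights in \eqref{cost} are deterministic, measurable, bounded, symmetric and nonnegative definite. $R_{11}$ and $R_{22}$ are uniformly positive definite.}

Let $\partial_s\Phi(t,s)=\Phi(t,s)A(s)$ and $\Phi(t,t)=I$. The unique square-integrable solution of \eqref{state} satisfies
\begin{equation}\label{repr}
y^v(t)=\E\bigg[\Phi(t,T)\xi+\int_t^T\Phi(t,s)(B_1v_1+B_2v_2)(s)ds\,\bigg|\,\F_t\bigg],\qquad \sup_t\|y^v(t)\|\le C(1+\|v\|).
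\end{equation}

\begin{definition}
An announcement is any process $v_2\in L^2_\F$. A response to it is any $v_1\in L^2_\F$ which is adapted to $\G^{(v_1,v_2)}$. A response is $\varsigma$-optimal if its cost $J_1$ is within $\varsigma$ of the infimum over all responses. The upper and lower values of the leader are
\[
\overline V_h=\inf_{v_2}\lim_{\varsigma\downarrow0}\ \sup_{v_1\ \varsigma\text{-optimal}}J_2(v_1,v_2),\qquad
\underline V_h=\inf_{v_2}\lim_{\varsigma\downarrow0}\ \inf_{v_1\ \varsigma\text{-optimal}}J_2(v_1,v_2).
\]
When $v_2$ is restricted to be Gaussian, they are denoted by $\overline V^{\,G}_h$ and $\underline V^G_h$.
\end{definition}

This definition does not require best responses to exist. Since $0$ is always a response, every $1$-optimal response satisfies $\|v_1\|\le C(1+\|v_2\|)$.

We next describe the game at $h=0$. Introduce the adjoint equations
\begin{equation}\label{adjoint}
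dx_i=(A^\top x_i+Q_iy)dt+S_iz\,dW+\tilde S_i\tilde z\,d\tW,\qquad x_i(0)=G_iy(0),
\end{equation}
and put $D_{ij}(v)=R_{ij}v_j+B_j^\top x_i$ and $D_i=(D_{i1},D_{i2})$. Let $\Q_i$ be the quadratic form \eqref{cost} with $\xi=0$. It\^o's formula gives
\begin{equation}\label{expand}
J_i(v+u)=J_i(v)+2\langle D_i(v),u\rangle+\Q_i(u).
\end{equation}
We identify a control $u$ of the follower with the pair $(u,0)$. On such controls the bilinear form of $\Q_1$ is $\Q_1(u,u')=\langle\mathsf Qu,u'\rangle$, where $\mathsf Qu=D_{11}(v+u)-D_{11}(v)$. The operator $\mathsf Q$ is bounded, self-adjoint and coercive. By \eqref{repr} and \eqref{adjoint} it preserves each of the three subspaces in \eqref{decomp}, and hence so does $\mathsf Q^{-1}$.

For $h=0$ the responses are the $\F^W$-adapted controls. By uniform convexity there is a unique best response $\Gamma v_2$, which is affine and continuous in $v_2$, and a unique optimal announcement $\bar v_2$. We write $\bar v=(\bar v_1,\bar v_2)=(\Gamma\bar v_2,\bar v_2)$ and $V_0=J_2(\bar v)$. The first-order conditions are
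\begin{equation}\label{foc}
\langle D_{11}(\Gamma v_2,v_2),u\rangle=0,\qquad \big\langle D_2(\bar v),(\Gamma v_2,v_2)-\bar v\big\rangle=0,
\end{equation}
for every announcement $v_2$ and every $\F^W$-adapted $u\in L^2_\F$.

If $v$ is Gaussian, then $z,\tilde z$ are deterministic and $D_i(v)$ is Gaussian. Thus \eqref{expand} gives $J_i(v)=J_i(\Pi v)+\Q_i(v-\Pi v)$ for all $v$. It follows that $\Gamma\Pi=\Pi\Gamma$ and that $\bar v$ is Gaussian. Let $\bar y$ be its state, let $\check y$ be the hidden part of $\bar y$ in \eqref{decomp}, and put
\[
\lambda_i=D_{i1}(\bar v),\qquad u^\sharp=\mathsf Q^{-1}\lambda_2 .
\]
By \eqref{foc}, $\lambda_1$ is centered and hidden. The Gaussian process $-u^\sharp$ is the direction of steepest descent of $J_2$ in the follower's control, measured in the metric $\Q_1$. Let
\begin{equation}\label{pq}
-dp=(Ap+B_1u^\sharp)dt-q\,dW-\tilde q\,d\tW,\qquad p(T)=0.
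\end{equation}
The $n\times m$ matrix function $q$ is deterministic. It is the function in our criterion.

We need two lemmas. The first collects standard facts from filtering.

\begin{lemma}\label{filter}
Let $v\in L^2_\F$, $y=y^v$, $Y=Y^v$ and $\G=\G^v$. Let $\nu=Y-h\int_0^\cdot\E[Hy(r)|\G_r]dr$, which is a $\G$-Brownian motion.

(i) If $\phi$ is a bounded, real, $\F_t$-measurable random variable, then
\[
\E[\phi|\G_T]-\E[\phi|\G_t]=h\int_t^T\Cov(\phi,Hy(r)|\G_r)^\top d\nu(r).
\]
The norm of this variable is at most $h\|\phi\|_\infty\|Hy\|$.

(ii) If $\phi$ is real and hidden, then for all $t$,
\[
\big\|\E[\phi|\G_t]-\E\phi\big\|\le\min\big\{h\|Hy\|\,\|\phi\|_\infty,\ \sqrt h\,(1+\|Hy\|)\|\phi\|_{L^4}\big\}.
\]

(iii) Let $s<t$ and let $X$ be $\F_s$-measurable. The joint law of $X$ and $(Y(r)-Y(s))_{s\le r\le t}$ is absolutely continuous with respect to that of $X$ and $(W(r)-W(s))_{s\le r\le t}$. Their total variation distance is at most $h(\E\int_s^t|Hy|^2dr)^{1/2}$.
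\end{lemma}

\begin{proof}
For bounded $\phi$ let $M(r)=\E[\phi|\F_r]$, and let $\beta$ be the $W$-integrand of $M$. The filtering equation of Fujisaki et al. \cite{FKK} reads
\[
d\,\E[M(r)|\G_r]=\big\{\E[\beta(r)|\G_r]+h\Cov(M(r),Hy(r)|\G_r)\big\}^\top d\nu(r).
\]
In (i), $\beta=0$ after $t$. In (ii), $\beta\equiv0$, which gives the first bound. For the second, truncate $\phi$ at the level $h^{-1/2}\|\phi\|_{L^4}$; the remainder has norm at most $\sqrt h\|\phi\|_{L^4}$. For (iii), a Brownian motion with an adapted drift $\alpha$ has relative entropy at most $\frac12\E\int|\alpha|^2dr$ with respect to Wiener measure \cite{L13}. Apply this conditionally on $\F_s$ and use Pinsker's inequality.
\end{proof}

In particular, if $\lambda$ is a centered hidden Gaussian process and the values of the process $f$ are $\G^v_T$-measurable, then
\begin{equation}\label{hidden}
|\langle\lambda,f\rangle|\le C\sqrt h\,(1+\|v\|)\|\lambda\|\|f\|.
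\end{equation}

An \emph{affine strategy} is a map $K(Y)(t)=k_0(t)+\int_0^tk(t,r)dY(r)$ with deterministic square-integrable $k_0$ and $k$. With the notation $k[f](t)=\int_0^tk(t,r)f(r)dr$, we have
\begin{equation}\label{KY}
K(Y^v)=K(W)+h\,k[Hy^v].
\end{equation}

\begin{lemma}\label{loop}
For each $M$ there are $h_0,C>0$ with the following property. If $\|k_0\|+\|k\|+\|v_2\|\le M$ and $h\le h_0$, then the equation $w_1=K(Y^{(w_1,v_2)})$ has a unique solution in $L^2_\F$. It is a response to $v_2$, and $\|w_1-K(W)\|\le Ch$.
\end{lemma}

\begin{proof}
By \eqref{repr} and \eqref{KY}, the right-hand side is Lipschitz in $w_1$ with constant $Ch$. The contraction principle gives the result.
\end{proof}

\section{The General Problem}

\subsection{Optimization for The Follower}

Against a Gaussian announcement, a weak observation hardly changes the follower's behavior.

\begin{theorem}[Gaussian announcements]\label{gaussian}
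Let {\bf(A1)}, {\bf(A2)} hold. For each $M$ there are $h_0,C>0$ such that, for $0<h\le h_0$ and Gaussian $v_2$ with $\|v_2\|\le M$, every $h$-optimal response satisfies $\|v_1-\Gamma v_2\|\le Ch^{1/4}$. Consequently,
\[
\lim_{h\downarrow0}\underline V^G_h=\lim_{h\downarrow0}\overline V^{\,G}_h=V_0 .
\]
\end{theorem}

\begin{proof}
We have $\Gamma v_2=K(W)$ for an affine strategy of bounded norm. Lemma \ref{loop} provides a response within $Ch$ of $\Gamma v_2$, so $J_1(v_1,v_2)\le J_1(\Gamma v_2,v_2)+Ch$. By \eqref{foc}, the Gaussian process $\lambda=D_{11}(\Gamma v_2,v_2)$ is centered and hidden, and $\langle\lambda,\Gamma v_2\rangle=0$. Hence \eqref{expand} and \eqref{hidden} give
\[
\Q_1(v_1-\Gamma v_2)\le Ch-2\langle\lambda,v_1\rangle\le C\sqrt h .
\]
This is the first claim. It implies $|J_2(v_1,v_2)-J_2(\Gamma v_2,v_2)|\le Ch^{1/4}$. For large $M$, announcements with $\|v_2\|>M$ cost the leader more than $V_0+1$ whatever the response. The limits follow.
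\end{proof}

\subsection{Optimization for The Leader}

We now allow arbitrary announcements. When $q\equiv0$, the follower can move in the direction that matters to the leader without changing his filtration. This leaves her nothing to exploit.

\begin{theorem}[Continuity of the value]\label{continuity}
Let {\bf(A1)}, {\bf(A2)} hold and let $q=0$ a.e. Then $\underline V_h$ and $\overline V_h$ tend to $V_0$ as $h\downarrow0$.
\end{theorem}

\begin{proof}
By Theorem \ref{gaussian} it suffices to prove $J_2(v)\ge V_0-C\sqrt h$ whenever $h$ is small and $v_1$ is an $h$-optimal response to $v_2$. We may assume $J_2(v)\le V_0$, so that $\|v\|\le C$. Put $Y=Y^v$.

Write $u^\sharp=K^\sharp(W)+\check u^\sharp$ as in \eqref{decomp}, and let $k^\sharp$ be the kernel of $K^\sharp$. Then $q(r)=\int_r^T\Phi(r,s)B_1(s)k^\sharp(s,r)ds$. The stochastic Fubini theorem gives
\[
\int_t^T\Phi(t,s)B_1(s)K^\sharp(Y)(s)ds=P(Y)(t)+\int_t^T\Phi(t,r)q(r)dY(r)=P(Y)(t),
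\]
where $P$ is an affine strategy with kernel $\int_t^T\Phi(t,s)B_1(s)k^\sharp(s,r)ds$, $r\le t$. Let $|\alpha|\le1$. By \eqref{repr}, adding $\alpha K^\sharp(Y)$ to $v_1$ changes the observation to
\[
Y'=Y+\alpha h\int_0^\cdot H(t)P(Y)(t)dt .
\]
For small $h$, Picard iteration in this Volterra equation recovers $P(Y)$, and then $Y$, causally from $Y'$. The two filtrations therefore coincide, and $v_1+\alpha K^\sharp(Y)$ is a response.

Take $\alpha=\pm\sqrt h$. Then $h$-optimality and \eqref{expand} give $|\langle D_{11}(v),K^\sharp(Y)\rangle|\le C\sqrt h$. By \eqref{KY}, the same bound holds with $K^\sharp(W)$. With $d=v_1-\Gamma v_2$, the first condition in \eqref{foc} turns this into $|\Q_1(K^\sharp(W),d)|\le C\sqrt h$. Moreover $\mathsf Q\check u^\sharp$ is a centered hidden Gaussian process, so $|\Q_1(\check u^\sharp,d)|=|\langle\mathsf Q\check u^\sharp,v_1\rangle|\le C\sqrt h$ by \eqref{hidden}. Finally, \eqref{expand} and the second condition in \eqref{foc} yield
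\[
J_2(v)\ge V_0+2\langle\lambda_2,d\rangle=V_0+2\Q_1(u^\sharp,d)\ge V_0-C\sqrt h .\qedhere
\]
\end{proof}

If the two players have the same weights, then $\lambda_2=\lambda_1$ is hidden. So is $u^\sharp$, and $q\equiv0$.

For the opposite case, define the centered hidden Gaussian process
\begin{equation}\label{Theta}
\Theta(t)=H(t)\,\E\bigg[\int_t^T\Phi(t,r)q(r)H(r)\check y(r)dr\,\bigg|\,\F_t\bigg].
\end{equation}
For a time $t_1\in(0,T)$, we consider two conditions.

{\bf(B1)} {\it $\Theta$ is not a.e.\ zero on $[0,t_1]\times\Omega$.}

{\bf(B2)} {\it There are deterministic square-integrable functions $a,b$ with $\|a\|>0$, and absolutely continuous functions $\mathsf y,\mathsf x$, all four vanishing on $[0,t_1]$, such that}
\begin{equation}\label{offset}
-\dot{\mathsf y}=A\mathsf y+B_1a+B_2b,\quad \mathsf y(T)=0,\qquad \dot{\mathsf x}=A^\top\mathsf x+Q_1\mathsf y,\qquad R_{11}a+B_1^\top\mathsf x=0 .
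\end{equation}

Condition {\bf(B1)} will ensure that a move in the direction $u^\sharp$ leaves a hidden trace in the observation before $t_1$. Condition {\bf(B2)} says that the leader has an action $b$ after $t_1$ to which the follower wants to react, by $a$.

\begin{theorem}[Jump of the value]\label{jump}
Let {\bf(A1)}, {\bf(A2)} hold, and let {\bf(B1)}, {\bf(B2)} hold for some $t_1\in(0,T)$. Then there are $c_*,h_*>0$ such that, for each $h\in(0,h_*]$, some announcement $v_2^*$ satisfies
\[
J_2(v_1,v_2^*)\le V_0-c_*\quad\text{for every $h$-optimal response }v_1 .
\]
In particular $\overline V_h\le V_0-c_*$, and $\underline V^G_h-\overline V_h\ge c_*/2$ for all small $h>0$.
\end{theorem}

The proof uses four lemmas. We first choose the direction in which the follower will be moved. By {\bf(B1)} there are $t_0<t_1$ and a deterministic $\ell\in L^2(0,t_0;\R^m)$ such that $\Theta_\ell=\int_0^{t_0}\ell^\top\Theta\,dt$ is not zero. Put
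\[
g=-\sgn\Theta_\ell,\qquad \gamma=\E|\Theta_\ell|>0,\qquad g_t=\E[g|\F_t].
\]
The variables $g$ and $g_t$ are centered and hidden, and $g$ is $\F_{t_0}$-measurable. For $t\le t_0$ let
\[
c_t(r)=H(r)\E[g_t\check y(r)],\qquad \mathcal I_t=\int_t^Tc_t(r)^\top dW(r).
\]
For a control $u\in L^2_\F$ of the follower, define
\begin{equation}\label{Lambda}
\Lambda(u)=\int_0^{t_0}\ell(t)^\top H(t)\int_t^T\Phi(t,s)B_1(s)\,\E[u(s)\mathcal I_t]\,ds\,dt .
\end{equation}

\begin{lemma}\label{direction}
There is an affine strategy $K^\circ$ such that $u^\circ=K^\circ(W)$ satisfies $\Q_1(u^\circ,\cdot)=\Lambda$ and $\langle\lambda_2,u^\circ\rangle=-\gamma$.
\end{lemma}

\begin{proof}
In \eqref{Lambda} we may replace $\mathcal I_t$ by $\int_t^sc_t^\top dW$. Thus $\Lambda=\langle\lambda^\circ,\cdot\rangle$, where $\lambda^\circ$ belongs to the second subspace in \eqref{decomp}. The same holds for $u^\circ=\mathsf Q^{-1}\lambda^\circ$, which proves the first claim. By \eqref{pq},
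\[
\int_t^T\Phi(t,s)B_1u^\sharp ds=p(t)+\int_t^T\Phi(t,r)\big[q\,dW(r)+\tilde q\,d\tW(r)\big].
\]
Multiplying by $\mathcal I_t$ and taking expectations, we obtain
\[
\langle\lambda_2,u^\circ\rangle=\Lambda(u^\sharp)=\int_0^{t_0}\ell(t)^\top H(t)\int_t^T\Phi(t,r)q(r)c_t(r)dr\,dt=\int_0^{t_0}\ell(t)^\top\E[g\,\Theta(t)]dt=-\gamma .\qedhere
\]
\end{proof}

We now construct the announcement. Take a small $\eps>0$, and let
\[
\rho=\eps^2,\qquad\delta=\eps^3,\qquad0<h\le\eps^{14},\qquad 0<\theta<t_1-t_0,\qquad\tau=t_1-\theta .
\]
The constants in $C$ and $O(\cdot)$ do not depend on $\eps,h,\theta$ or the follower's response. For random variables and functions, $O(\cdot)$ refers to the $L^2$ norm. The symbol $o(1)$ denotes a quantity which tends to zero as $\theta\downarrow0$ with $\eps,h$ fixed, uniformly over the responses considered. The parameter $\theta$ is chosen last, so small that the finitely many such quantities below are at most $h^3$.

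Write $\bar v_1=\bar K(W)$, and let $K=\bar K+\delta K^\circ$, with kernel $k$. Lemma \ref{loop} gives a pair $w=(w_1,\bar v_2)$ with
\begin{equation}\label{w}
w_1=K(Y^w)=\bar v_1+\delta u^\circ+O(h).
\end{equation}
Let $Z^w$ and $Z$ be the increments over $[\tau,t_1]$ of the first coordinates of $Y^w$ and $W$. Define
\begin{equation}\label{announce}
L=\int_0^{t_0}\ell^\top dY^w,\qquad\Xi=2+\tanh L,\qquad\psi=\cos\big(\theta^{-3/4}\,\Xi Z^w\big),\qquad v_2^*=\bar v_2+\rho\psi b .
\end{equation}
The process $v_2^*$ is a fixed element of $L^2_\F$ and does not depend on the actual response.

Since $\|Z^w-Z\|\le C\theta$, we have $\psi=\cos(\theta^{-3/4}\Xi Z)+o(1)$. The variable $\Xi\in[1,3]$ is $\F_\tau$-measurable, and $Z$ is independent of $\F_\tau$ with variance $\theta$. Hence $\E[\cos(\theta^{-3/4}\Xi Z)|\F_\tau]=\exp(-\Xi^2/(2\sqrt\theta))$, and
\begin{equation}\label{osc}
\big\|\E[\psi|\F_\tau]\big\|=o(1).
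\end{equation}

Fix an arbitrary $h$-optimal response $v_1$ to $v_2^*$. Put $v=(v_1,v_2^*)$, $y=y^v$, $Y=Y^v$ and $\G=\G^v$. Then $\|v\|\le C$. Define $u$ and $e$ by
\[
v_1=\bar v_1+\rho\psi a+u,\qquad u=\delta u^\circ+e .
\]
We will show that the deviation $e$ is much smaller than $\delta$. The first step is that the follower must be able to predict $\psi$.

\begin{lemma}\label{predict}
We have $\|e\|\le C\delta$ and
\begin{gather}
\Q_1(u)\le\delta^2\Q_1(u^\circ)+C\sqrt h,\label{budget}\\
v_1-K(Y)=\rho\psi a+e+O(h),\label{residual}\\
\big\|\psi-\E[\psi|\G_{t_1}]\big\|\le C\eps.\label{mmse}
\end{gather}
\end{lemma}

\begin{proof}
The variable $\psi$ is $\F_{t_1}$-measurable. By \eqref{offset}, adding $\rho\psi(a,b)$ to a control pair adds $\rho\psi\mathsf y$ to the state and $\rho\psi\mathsf x$ to $x_1$. It leaves $z$, $\tilde z$ and $D_{11}$ unchanged. Therefore \eqref{expand} gives, for every $u'\in L^2_\F$,
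\begin{equation}\label{J1}
J_1(\bar v_1+\rho\psi a+u',v_2^*)=J_1(\bar v_1+\rho\psi a,v_2^*)+2\langle\lambda_1,u'\rangle+\Q_1(u').
\end{equation}
The pair $w+\rho\psi(a,b)$ has the observation $Y^w+h\rho\psi\int_0^\cdot H\mathsf y\,dt$. On $[0,t_1]$ this equals $Y^w$, which determines $\psi$. So it generates $\G^w$, and $w_1+\rho\psi a$ is a response to $v_2^*$. It corresponds to $u'=\delta u^\circ+O(h)$, and $\langle\lambda_1,u^\circ\rangle=0$.

For the actual response, \eqref{hidden} applied to $v$ and to $w$ gives
\[
\langle\lambda_1,u\rangle=\langle\lambda_1,v_1\rangle-\rho\langle\lambda_1,\psi a\rangle=O(\sqrt h).
\]
Comparing the two responses in \eqref{J1} proves \eqref{budget}. As $\sqrt h\le\eps\delta^2$, we get $\|u\|+\|e\|\le C\delta$. Equation \eqref{residual} follows from \eqref{KY}.

The left-hand side of \eqref{residual} is $\G$-adapted. Integrating it against $a$, we find that $\rho\|a\|^2\psi$ is within $C\delta$ of a $\G_T$-measurable variable. Thus $\|\psi-\E[\psi|\G_T]\|\le C\eps$. By Lemma \ref{filter}(i),
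\begin{equation}\label{late}
\big\|\E[\psi|\G_T]-\E[\psi|\G_{t_1}]\big\|\le Ch,
\end{equation}
and \eqref{mmse} follows.
\end{proof}

To predict $\psi$, the follower must know its frequency, and hence $L$, very accurately with high probability. We express this through a test variable.

\begin{lemma}\label{decode}
There is an $\F_T$-measurable random variable $\phi$ such that
\[
|\phi|\le2,\qquad\E[\phi|\G_\tau]=0,\qquad|\E[L\phi]|\le h^3,\qquad\|\phi-g\|_{L^4}\le C\sqrt\eps .
\]
\end{lemma}

\begin{proof}
Let $X=Y|_{[0,\tau]}$. Let $\omega$ and $\omega_0$ be the paths of $Y-Y(\tau)$ and $W-W(\tau)$ on $[\tau,t_1]$. Then $\E[\psi|\G_{t_1}]=\mathsf f(X,\omega)$ for a Borel function $\mathsf f$ with $|\mathsf f|\le1$. Replacing $Z^w$ in $\psi$ by the corresponding increment of $Y$ changes $\psi$ by $O(\theta^{1/4})$. By Lemma \ref{filter}(iii), the laws of $(X,\Xi,\omega)$ and $(X,\Xi,\omega_0)$ are within $C\sqrt\theta$ in total variation. Consequently,
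\begin{equation}\label{swap}
\big\|\psi-\E[\psi|\G_{t_1}]\big\|^2=\E\big|\cos(\theta^{-3/4}\Xi Z)-\mathsf f(X,\omega_0)\big|^2+o(1).
\end{equation}

Enlarge the probability space by a uniform variable independent of $\F_T$. As a function of this variable and of $X$, construct $(L',g')$ with the same conditional law given $X$ as $(L,g)$. Put $\Xi'=2+\tanh L'$. The pairs $(L,g)$ and $(L',g')$ are conditionally independent and identically distributed given $X$. The path $\omega_0$ is independent of $(X,L,g,L',g')$.

The expectation on the right of \eqref{swap} is at least the mean conditional variance of the cosine given $(X,\omega_0)$. That variance equals
\[
\tfrac12\E\big|\cos(\theta^{-3/4}\Xi Z)-\cos(\theta^{-3/4}\Xi'Z)\big|^2=\tfrac12-\tfrac12\E\exp\Big(-\frac{(\Xi-\Xi')^2}{2\sqrt\theta}\Big)+o(1),
\]
where we integrated over $Z$ and used $\Xi,\Xi'\ge1$.

Let $\mathcal E=\{|L-L'|\le h^3\}$. Outside $\mathcal E$, if $|L|,|L'|\le R$, then $|\Xi-\Xi'|\ge h^3/\cosh^2R$. The common law of $L$ and $L'$ depends neither on $\theta$ nor on the response. Letting $\theta\downarrow0$ and then $R\to\infty$, we see that the expectation of the exponential is at most $\PP(\mathcal E)+o(1)$. Together with \eqref{mmse}, this gives $\PP(\mathcal E^c)\le C\eps^2$.

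Now define $\phi=\E[(g-g')\mathbf 1_{\mathcal E}|\F_T]$. Exchanging the two copies shows that $\E[\phi|\G_\tau]=0$ and that
\[
|\E[L\phi]|=\tfrac12\big|\E[(L-L')(g-g')\mathbf 1_{\mathcal E}]\big|\le h^3 .
\]
Moreover $g-\phi=\E[g|\G_\tau]+\E[(g-g')\mathbf 1_{\mathcal E^c}|\F_T]$. By Lemma \ref{filter}(ii), $\|g-\phi\|\le Ch+2\PP(\mathcal E^c)^{1/2}\le C\eps$. The $L^4$ bound follows because $|g-\phi|\le3$.
\end{proof}

The last lemma shows that this knowledge of $L$ constrains the deviation. The constraint appears at order $h^2$, with a relative error which is uniform in $h$.

\begin{lemma}\label{detect}
We have $|\Lambda(e)|\le C\delta\sqrt\eps$.
\end{lemma}

\begin{proof}
All estimates are uniform in $t\le t_0$. Put $\phi_t=\E[\phi|\F_t]$ and $\hat\phi_t=\E[\phi_t|\G_T]$. Since $\E[\phi_t|\G_t]=0$, Lemma \ref{filter}(i) gives
\begin{equation}\label{hatphi}
\hat\phi_t=h\int_t^T\tilde c_t(r)^\top d\nu(r),\qquad\tilde c_t(r)=\Cov(\phi_t,Hy(r)|\G_r),\qquad\|\tilde c_t(r)\|\le C .
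\end{equation}

\emph{Step 1.} We show that
\begin{equation}\label{step1}
\hat\phi_t=h\,\mathcal I_t+O(h\sqrt\eps).
\end{equation}
As $\|v-\bar v\|\le C\rho$, we have $y=\bar y+O(\rho)$. By \eqref{decomp} and \eqref{KY}, $\bar y-\check y$ is within $Ch$ of a $\G$-adapted process. By Lemma \ref{filter}(ii), $\E[\check y(r)|\G_r]=O(\sqrt h)$. Since $|\phi_t|\le2$, it follows that, in $L^2([t,T]\times\Omega)$,
\[
\tilde c_t(r)=\E[\phi_tH\check y(r)|\G_r]+O(\rho)=\E[g_tH\check y(r)|\G_r]+O(\sqrt\eps)=c_t(r)+O(\sqrt\eps).
\]
The second equality uses H\"older's inequality and $\|\phi_t-g_t\|_{L^4}\le C\sqrt\eps$. The third applies Lemma \ref{filter}(ii) to the hidden variable $g_tH\check y(r)$. Finally, $\nu-W$ is absolutely continuous with derivative $O(h)$. This proves \eqref{step1}.

\emph{Step 2.} We show that
\begin{equation}\label{step2}
\E[\psi\phi_t]=O(h^2),\qquad\E[\psi\hat\phi_t]=O(h^2).
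\end{equation}
The first bound follows from \eqref{osc}. For the second, split the integral in \eqref{hatphi} at $\tau$ and $t_1$. The part over $[t,\tau]$ is $\F_\tau$-measurable and contributes $o(1)$, by \eqref{osc}. The part over $[\tau,t_1]$ has norm $O(\sqrt\theta)$. The part over $[t_1,T]$ has norm $O(h)$, is $\G_T$-measurable, and has conditional mean zero given $\G_{t_1}$. By \eqref{late} it contributes $O(h^2)$.

\emph{Step 3.} Put $\Delta=y-y^w$ and define the deterministic functions
\[
f_t(s)=\E[(v_1-w_1)(s)\phi_t],\qquad d_t(r)=\E[\Delta(r)\phi_t].
\]
By \eqref{repr}, $\Delta(r)=\E[\int_r^T\Phi(r,s)\{B_1(v_1-w_1)+\rho\psi B_2b\}ds|\F_r]$. With \eqref{step2} this gives
\begin{equation}\label{dt}
d_t(r)=\int_r^T\Phi(r,s)B_1(s)f_{t\wedge r}(s)ds+O(h^2),
\end{equation}
uniformly in $r$. Next, $v_1-w_1=(v_1-K(Y))+h\,k[H\Delta]$. The first term is $\G$-adapted, so in its product with $\phi_t$ we may replace $\phi_t$ by $\hat\phi_t$. By \eqref{residual}, \eqref{step2} and $\|\hat\phi_t\|\le Ch$,
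\begin{equation}\label{ft}
f_t=\E[e(\cdot)\hat\phi_t]+h\,k[Hd_t]+O(h^2)\quad\text{in }L^2(0,T).
\end{equation}
Since $d_t=O(1)$, \eqref{ft} gives $f_t=O(h)$. Then \eqref{dt} gives $d_t=O(h)$. Inserting this and \eqref{step1} into \eqref{ft}, and using $\|e\|\le C\delta$, we obtain
\begin{equation}\label{ft2}
f_t=h\,\E[e(\cdot)\mathcal I_t]+O(h\delta\sqrt\eps+h^2).
\end{equation}

\emph{Step 4.} The variable $\int_0^{t_0}\ell^\top dY=L+h\int_0^{t_0}\ell^\top H\Delta\,dt$ is $\G_\tau$-measurable, hence orthogonal to $\phi$. By \eqref{dt}, \eqref{ft2} and \eqref{Lambda},
\[
0=\E[L\phi]+h\int_0^{t_0}\ell(t)^\top H(t)d_t(t)dt=h^2\Lambda(e)+O(h^2\delta\sqrt\eps+h^3).
\]
Divide by $h^2$ and use $h\le\delta\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{jump}]
By Lemma \ref{direction}, $\Q_1(u)=\delta^2\Q_1(u^\circ)+2\delta\Lambda(e)+\Q_1(e)$. Hence \eqref{budget} and Lemma \ref{detect} give
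\[
\Q_1(e)\le2\delta|\Lambda(e)|+C\sqrt h\le C\delta^2\sqrt\eps,\qquad\text{so}\qquad\|e\|\le C\delta\eps^{1/4}.
\]
Expanding the leader's cost at $\bar v$, we have
\[
J_2(v)=V_0-2\gamma\delta+2\langle\lambda_2,e\rangle+2\rho\,\E[\psi U]+\Q_2(v-\bar v),\qquad U=\int_0^T\big[a^\top\lambda_2+b^\top D_{22}(\bar v)\big]dt .
\]
The variable $U$ is fixed, and $\E[U|\F_{t_1}]-\E[U|\F_\tau]=o(1)$. So $\E[\psi U]=o(1)$ by \eqref{osc}. Also $\Q_2(v-\bar v)\le C\rho^2=C\delta\eps$. Altogether,
\[
J_2(v)\le V_0-\delta\big(2\gamma-C\eps^{1/4}\big).
\]
Fix $\eps$ so small that $C\eps^{1/4}\le\gamma$ and that Lemma \ref{loop} applies in \eqref{w}. Take $c_*=\gamma\eps^3$ and $h_*=\eps^{14}$. The assertion about $\underline V^G_h$ follows from Theorem \ref{gaussian}.
\end{proof}

\begin{Remark}
{\rm The construction relies on the backward state. With a linear forward state, the follower can always reconstruct $Y^{(0,v_2)}$ from his observation and his own past control. He can then compute what he would have seen under an affine strategy, whether or not he uses it.}
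\end{Remark}

Theorems \ref{continuity} and \ref{jump} cover all cases under the following nondegeneracy assumption. Let $\tilde\sigma$ be the deterministic $\tW$-integrand of $\xi$.

{\bf(A3)} {\it $m=n$. For a.e.\ $t$, $H(t)$ is invertible and $\tilde\sigma(t)$ has rank $n$. $B_2B_2^\top$ is uniformly positive definite. $B_1$ and $Q_1$ are continuous at $T$, and $B_1(T)^\top Q_1(T)\ne0$.}

\begin{theorem}[Exact criterion]\label{dichotomy}
Let {\bf(A1)}--{\bf(A3)} hold. If $q=0$ a.e., then $\underline V_h$ and $\overline V_h$ tend to $V_0$ as $h\downarrow0$. Otherwise,
\begin{equation}\label{gap}
\limsup_{h\downarrow0}\overline V_h<V_0=\lim_{h\downarrow0}\underline V^G_h .
\end{equation}
\end{theorem}

\begin{proof}
It remains to verify {\bf(B1)} and {\bf(B2)} when $q\not\equiv0$.

Condition {\bf(B2)} holds for every $t_1<T$. Choose a vector $y_*$ with $B_1(T)^\top Q_1(T)y_*\ne0$. For small $s$ let $\mathsf y=\beta y_*$, where $\beta\ge0$ is smooth, has integral one, and is supported in $(T-2s,T-s)$. Define $\mathsf x$ and $a$ by \eqref{offset}, with $\mathsf x(0)=0$, and solve the first equation for $b$ with a bounded right inverse of $B_2$. On $[T-s,T]$, $B_1^\top\mathsf x$ is uniformly close to $B_1(T)^\top Q_1(T)y_*$. Hence $\|a\|>0$.

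Next we show that $\check y(t)$ has a nonsingular covariance for $t>0$. By \eqref{foc}, adding a centered hidden Gaussian process to $v_2$ does not change $\Gamma v_2$. The leader's first-order condition then gives $\check{\bar v}_2=-R_{22}^{-1}B_2^\top\check x_2$, where $x_2$ is her adjoint process at $\bar v$. Thus
\[
d\check y=-(A\check y-B_2R_{22}^{-1}B_2^\top\check x_2)dt+\tilde z\,d\tW,\qquad d\check x_2=(A^\top\check x_2+Q_2\check y)dt+\tilde S_2\tilde z\,d\tW .
\]
By variation of constants, the $\tW$-integrand of $\check y(t)$ has the form $\Psi(t,r)\tilde z(r)$, with $|\Psi(t,r)-I|\le C(t-r)$. At $t=T$ it equals $\tilde\sigma(r)$, so $\tilde z(r)$ has rank $n$ for a.e.\ $r$. Hence $\Psi(t,r)\tilde z(r)$ has rank $n$ for a.e.\ $r<t$ near $t$, and the covariance is nonsingular.

Suppose that $\Theta=0$ a.e.\ on $[0,T]\times\Omega$. The process $H^{-1}\Theta$ solves a linear BSDE with free term $qH\check y$, so $qH\check y=0$ a.e. This forces $q=0$ a.e., a contradiction. Therefore {\bf(B1)} holds for $t_1$ close to $T$.
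\end{proof}

\section{The Problem with Constant Coefficients}

\subsection{Optimization for The Follower}

In Section 3 we allowed every response, because the follower's problem cannot in general be reduced to affine strategies. To see this, take $T=1$, $n=m=2$, $A=0$, $B_1=H=I$ and $v_2=0$. Let $\tW$ be absent, let $\eta$ be scalar, and put
\begin{equation}\label{example}
\xi=(\eta,0)^\top,\qquad J_1=G\,\E|y(0)|^2+\E\int_0^1|v_1|^2dt,\qquad G>0 .
\end{equation}

\begin{theorem}\label{flash}
In this example there is an absolute constant $C$ such that, for all $G>0$ and $0<h\le1$,
\[
\tfrac1{16}\min\{G,h^{-1}\}\le\inf_{v_1}J_1\le C\min\{G,h^{-1}\}.
\]
A nonlinear strategy, whose closed loop has a unique square-integrable solution, achieves $y(0)=0$ with $\|v_1\|^2\le C/h$. On the other hand, every response generated by an affine strategy satisfies
\[
J_1\ge\min_{s\ge0}\big(Ge^{-2hs}+s^2\big).
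\]
Hence, for each such $h$, the ratio of the best affine cost to the optimal cost tends to infinity with $G$.
\end{theorem}

\begin{proof}
Put $U=\int_0^1v_1dt$, so that $\|U\|\le\|v_1\|$ and $\|y\|\le1+\|v_1\|$.

\emph{Step 1: all responses.} By \eqref{repr} and Lemma \ref{filter}(ii),
\[
\|y(0)\|\ge\E[(\eta+U^1)\sgn\eta]\ge\sqrt{2/\pi}-h(1+\|v_1\|)\|v_1\| .
\]
So either $\|y(0)\|\ge1/4$ or $h(1+\|v_1\|)\|v_1\|\ge1/2$. In the second case $\|v_1\|^2\ge1/(16h)$.

\emph{Step 2: affine strategies.} If $v_1=K(Y^v)$, then $\Pi v_1$ solves the same equation and costs no more. So let $v_1$ be Gaussian. The martingale $M=y+\int_0^\cdot v_1dt$ has the form $M(t)=\E y(0)+\kappa_0\eta+\int_0^tz\,dW$, with deterministic $\kappa_0$ and $z$. From $M(1)=\xi+U$ we get $\|z\|\le\|v_1\|$.

The process $Y'=Y^v+h\int_0^\cdot\int_0^tv_1ds\,dt$ is $\G^v$-adapted, and $dM=-hzM\,dt+z\,dY'$. Let $\dot\Psi=-hz\Psi$ and $\Psi(0)=I$. Then $M(1)-\Psi(1)\kappa_0\eta$ is $\G^v_1$-measurable, and so is $\xi-\Psi(1)\kappa_0\eta$. By Lemma \ref{filter}(iii), the law of $(\eta,Y^v)$ is absolutely continuous with respect to that of $(\eta,W)$. Thus $\eta$ is not $\G^v_1$-measurable, and $\Psi(1)\kappa_0=(1,0)^\top$. Gronwall's inequality now gives $\|y(0)\|\ge|\kappa_0|\ge e^{-h\|v_1\|}$.

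\emph{Step 3: the nonlinear strategy.} Identify $\R^2$ with $\mathbb C$, so that $\xi=\eta$. On $[0,1/2]$ we define causal complex functionals $\kappa,\mu$ of the observation $Y$, starting from zero, and put $M=\kappa\eta+\mu$. We use two kinds of moves on deterministic intervals $[s,s']$.

A \emph{scaling} with a complex constant $\zeta$ is given by
\[
d\kappa=-h\zeta\kappa\,dt,\qquad d\mu=\zeta(dY-h\mu\,dt).
\]

A \emph{lottery} starts from a real $\kappa(s)$ and has two real targets, one on each side of $\kappa(s)$. Let $f(s',\cdot)$ be a step function with one jump and these two values, whose mean under the normal law $N(0,s'-s)$ is $\kappa(s)$. Extend it by $f_t+\frac12f_{xx}=0$. Keep $\mu$ constant and put
\[
\kappa(t)=f\big(t,\operatorname{Im}[Y(t)-Y(s)-h\mu\,(t-s)]\big).
\]
During a lottery $\kappa\eta$ is real. It\^o's formula gives, for the two moves respectively,
\begin{equation}\label{moves}
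dM=\zeta(dY-hM\,dt),\qquad dM=\eta f_x\operatorname{Im}(dY-hM\,dt).
\end{equation}

Put $\alpha=1/h$ and choose $N\ge1$ with $2^N\ge\log^2(4\alpha)$. We use consecutive stages $j=0,\dots,N$. Stage $j$ consists of a lottery and then a scaling, each of length $2^{-j-3}$. Once a move ends with $\kappa=1$, both $\kappa$ and $\mu$ stay constant.
\begin{itemize}
\item At stage $0$, the lottery leads from $0$ to $1$ or $-\alpha$. The scaling, with $\zeta=8\pi i\alpha$, rotates $-\alpha$ to $\alpha$.
\item At a stage $1\le j<N$, the lottery leads from $\alpha$ to $1$ or $4\alpha$. The scaling, with $\zeta=2^{j+3}\alpha\log4$, takes $4\alpha$ back to $\alpha$.
\item At stage $N$ the lottery is the same. The scaling, with $\zeta=2^{N+3}\alpha\log(4\alpha)$, takes $4\alpha$ to $1$.
\end{itemize}
Thus $\kappa(1/2)=1$. The strategy is $v_1=2\mu(1/2)\mathbf 1_{(1/2,1]}$, so that $y(1/2)=M(1/2)$.

To solve the closed loop, define $\kappa$ and $M$ with $dY-hM\,dt$ replaced by $dW$; the lotteries are then driven by $\operatorname{Im}W$. Put $\mu=M-\kappa\eta$ and $Y=W+h\int_0^\cdot M\,dt$. These processes satisfy the defining equations of the moves. Since $M$ is a square-integrable martingale, $y=M$ on $[0,1/2]$, and $y(0)=0$.

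The first lottery has variance $\alpha$ and ends at $-\alpha$ with probability $1/(1+\alpha)\le h$. Each later lottery ends at $4\alpha$ with probability at most $1/4$. So stage $j\ge1$ is reached with probability at most $h4^{1-j}$. As $\kappa$ is independent of $\eta$, adding the variances of the moves gives
\[
\E|M(1/2)|^2\le C\alpha+Ch\alpha^2\Big(\sum_{j\ge1}4^{-j}2^j+4^{-N}2^N\log^2(4\alpha)\Big)\le\frac Ch .
\]
Hence $\|v_1\|^2=2\E|M(1/2)-\eta|^2\le C/h$. Since $v_1=0$ costs $G$, the upper bound follows.

\emph{Step 4: uniqueness of the closed loop.} Take any square-integrable solution, compute $M$ from its observation, and put $\Delta=M-y$. Then $\E\sup_{t\le1/2}|\Delta(t)|^2<\infty$ and $\Delta(1/2)=0$. Write \eqref{moves} as $dM=\Sigma(dY-hM\,dt)=\Sigma(dW-h\Delta\,dt)$. Since $|f_x|\le C\alpha(s'-t)^{-1/2}$, we have $|\Sigma(t)|\le(1+|\eta|)\beta(t)$ for a deterministic integrable $\beta$. The local martingale $\Delta+h\int_0^\cdot\Sigma\Delta\,dt$ therefore has an integrable supremum, and is a martingale. It follows that
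\[
\E\big[|\Delta(t)|\,\big|\,\eta\big]\le h(1+|\eta|)\int_t^{1/2}\beta(s)\,\E\big[|\Delta(s)|\,\big|\,\eta\big]ds .
\]
Gronwall's inequality gives $\Delta=0$. Thus $dY-hM\,dt=dW$, and the solution is the one constructed above.
\end{proof}

\begin{Remark}
{\rm The use of rare, large amplitudes over a weak channel resembles flash signaling in information theory \cite{V02}. Here there is no sender. The amplitudes are produced by the follower's own future control, through the backward state.}
\end{Remark}

\subsection{Optimization for The Leader}

For constant coefficients, the criterion of Theorem \ref{dichotomy} can be read from the cost functional.

\begin{theorem}\label{constant}
Let {\bf(A1)}, {\bf(A2)} hold with constant coefficients and weights, and let $m=n$, $R_{21}=0$ and $Q_1\ne0$. Let $\xi=\xi_0+\sigma W(T)+\tilde\sigma\tW(T)$, where $\xi_0$ is $\F_0$-measurable. Suppose that $H,B_1,B_2,\sigma,\tilde\sigma$ all have rank $n$. If $Q_2=S_2=0$, then $\underline V_h$ and $\overline V_h$ tend to $V_0$ as $h\downarrow0$. In every other case, \eqref{gap} holds.
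\end{theorem}

\begin{proof}
Assumption {\bf(A3)} holds, and $\lambda_2=B_1^\top x_2$, where $x_2$ is the leader's adjoint process at $\bar v$. If $Q_2=S_2=0$, then $x_2$ has zero kernel in \eqref{decomp}. So has $u^\sharp$, and $q=0$.

Otherwise we compute $q(r)$ for $r$ near $T$, and write $s=T-r$. For Gaussian controls, the kernels in \eqref{decomp} satisfy
\[
-\dot y^r=Ay^r+B_1v_1^r+B_2v_2^r,\qquad y^r(T)=\sigma,\qquad z(r)=y^r(r).
\]
The cost $J_i$ is the sum of a mean part, a hidden part, and the integral over $r$ of
\[
|y^r(r)|_{S_i}^2+\int_r^T\big[|y^r|_{Q_i}^2+|v_1^r|_{R_{i1}}^2+|v_2^r|_{R_{i2}}^2\big]dt .
\]
Hence, for a.e.\ $r$, $\bar v^r$ is the Stackelberg solution of the deterministic game with these costs. Comparison with zero controls, first for the follower and then for the leader, gives $\|\bar v^r\|\le C$. Therefore $\bar y^r=\sigma+O(\sqrt s)$, uniformly on $[r,T]$. By \eqref{adjoint}, as $s\downarrow0$,
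\[
x_2^r(t)=S_2\sigma+o(1),\qquad\text{and, if $S_2=0$,}\qquad x_2^r(t)=(t-r)Q_2\sigma+o(s).
\]

Let $u^r$ be the kernel of $u^\sharp$. The equation $\mathsf Qu^\sharp=\lambda_2$ gives $R_{11}u^r+B_1^\top\chi^r=B_1^\top x_2^r$, where $\chi$ is the follower's adjoint process for $(p,q,\tilde q)$. We have $\sup|\chi^r|\le C\sup|p^r|\le Cs\sup|u^r|$. Thus $u^r=R_{11}^{-1}B_1^\top x_2^r+O(s\sup|x_2^r|)$, uniformly on $[r,T]$. Since $q(r)=\int_r^Te^{A(t-r)}B_1u^r(t)dt$, we obtain
\[
q(r)=\begin{cases}s\,B_1R_{11}^{-1}B_1^\top S_2\sigma+o(s),&S_2\ne0,\\[1mm]
\frac12s^2B_1R_{11}^{-1}B_1^\top Q_2\sigma+o(s^2),&S_2=0.\end{cases}
\]
The matrices $B_1R_{11}^{-1}B_1^\top$ and $\sigma$ are invertible, so $q\not\equiv0$. Theorem \ref{dichotomy} completes the proof.
\end{proof}

\section{Application to a Pension Fund Problem}

Consider a variant of the pension model in \cite{ZS19}. We take zero risk premia, a constant interest rate $r_0$ and no discounting, and we add running costs on the reserve. A sponsor (the leader) and a member (the follower) contribute at rates $v_2$ and $v_1$. The reserve $F$ needed to meet a Gaussian liability satisfies
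\[
\left\{
\begin{aligned}
dF(t)&=[r_0F+v_1+v_2]dt+z\,dW(t)+\tilde z\,d\tW(t),\\
F(T)&=\xi_0+\sigma W(T)+\tilde\sigma\tW(T),\qquad\sigma\tilde\sigma\ne0,
\end{aligned}
\right.
\]
with scalar Brownian motions and constant $\xi_0,\sigma,\tilde\sigma$. The costs are
\[
J_i=\E\bigg[\int_0^T\big(Q_iF^2+R_iv_i^2\big)dt+G_iF(0)^2\bigg],\qquad i=1,2,
\]
with constants $Q_1,R_1,R_2>0$ and $Q_2,G_1,G_2\ge0$. The sponsor sees both risk factors. The member sees a report $dY=hF\,dt+dW$, which for $h=0$ reveals exactly the first factor.

Theorem \ref{constant} applies with $A=-r_0$, $B_1=B_2=-1$ and $H=1$. If $Q_2=0$, the partial information model gives the correct limit of the sponsor's cost. If $Q_2>0$, it overstates her cost by at least a fixed positive amount for every small $h>0$. She cannot obtain this saving with contributions that are linear in the risk factors.

\section{Concluding Remarks}

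For the Gaussian backward LQ games satisfying {\bf(A1)}--{\bf(A3)}, we have determined when the partial information value is the limit of the values under weak observation of the state. This happens exactly when $q\equiv0$. In the remaining cases, the leader gains a fixed amount from a non-Gaussian open-loop announcement.

Several questions remain open. We have not computed the size of the jump, and we have not proved that the leader's infimum is attained for $h>0$. The frequency in \eqref{announce} grows as $h\downarrow0$, and it would be useful to know which regularity restrictions on announcements restore continuity. Finally, our proofs do not cover generators containing $z$ or $\tilde z$, or non-Gaussian terminal values, both of which are allowed in \cite{ZS19}.

\end{document}
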